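\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Wfree}{W_{\mathrm{free}}}

\begin{document}
\title{The Matthew Effect Under Arbitrary Protocols:\\
With Free Identities, the Race Is Optimal\\ in Large Black-Box Contests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a computation contest, players test candidates in search of one of $n$ hidden
solutions. If the first finder takes the prize, a large player wins more often
than his share of the computational power. We ask whether another protocol can do
better than this race. We assume that a failed test leaves no certificate, that
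tests are the only scarce computation, and that the prize must be awarded. One
strategic player with share $\alpha$ faces a crowd of identical small players who
follow the protocol. We fix $n$ and let the crowd, and the number of candidates
per player, tend to infinity.

If identities are free, no protocol does better. Even against a trusted referee
who knows the solutions and assigns the work, the large player can secure the
winning probability that he has in the race. With one solution, $40\%$ of the
power wins more than $51\%$ of the time. If instead a fraction $c$ of all
identities is backed by power, a simple protocol cuts his excess from order $1/n$
to at most $(1-c)^{n+1}$, and this protocol is optimal within a factor
$1/\alpha^2$. For fixed $\alpha$, registration fees totalling $\Theta(1/n^2)$ of
the prize are necessary and sufficient to hold him to his proportional payoff.
\end{abstract}

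\section{Introduction}\label{sec:intro}

A computation contest pays a fixed prize for solving a search problem on which
nothing beats trial and error. Key search and the screening of molecules or
parameter settings are natural examples. Such problems are also candidates for
replacing the hash puzzles of blockchains by useful work. An open system that runs
these contests would like each player's chance of winning to equal his share of
the computational power, so that nobody gains merely by being large.

\citet{zz} showed that the usual rule, a \emph{race} in which the first finder
wins, fails this requirement. A large player never tests a candidate twice, while
independent small players repeat one another's tests. The large player therefore
earns more per unit of power, and reinvestment compounds his lead. This is the
\emph{Matthew effect}. They bound its size by $\widetilde O(1/n)$, where $n$ is
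the number of solutions, and recommend keeping $n$ large.

However, a designer cannot choose how many solutions a useful problem has. He can
only choose the rules, and the cause of the effect suggests many repairs. A
referee could divide the candidates among the small players so that they stop
overlapping. He could pay later finders as well. He could hand out known solutions
to learn who is really working, and re-examine those who pass. Is the Matthew
effect a defect of one rule, or does it survive all of them?

We show that, against a large crowd and with free identities, it survives in full.
The large player can pose as a second crowd, answer most of its test requests with
an untested ``no'', and reuse every test that he does make. No referee can then
pick a genuine small player more often than the race does. The picture changes
once identities are even mildly scarce: dividing the candidates then makes the
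effect exponentially small in $n$.

\subsection{Our contribution}

All results concern the black-box model of Section~\ref{sec:prelim}. One strategic
player with share $\alpha$ faces many identical small players who follow the
protocol, and limits are taken with $n$ and $\alpha$ fixed.
\begin{itemize}
  \item With free identities, we find the exact minimax winning probability of
        the large player over all interactive protocols
        (Theorem~\ref{thm:free}). It tends to
        \[
          \varphi_n(\alpha)=\int_0^1 n(1-z)^{n-1}e^{-nRz}\ud z,
          \qquad R=\frac{1-\alpha}{\alpha},
        \]
        and the race attains it. The excess $\varphi_n(\alpha)-\alpha$ is
        positive, and is asymptotic to $\alpha^2(1-\alpha)/n$.
  \item Suppose that prizes are reinvested, the crowd stays dispersed, and each
        contest uses fresh free identities. Then the large player can drive his
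        share to $1$ almost surely, whatever protocols are used
        (Theorem~\ref{thm:dom}).
  \item When a fraction $c$ of the identities is backed by power, one
        parameter-free protocol has the least possible excess up to a factor
        $1/\alpha^2$, for every $n$ and $c$ (Theorem~\ref{thm:limited}). Its
        excess is at most $(1-\alpha)(1-c)^{n+1}$. This is the exact optimum if
        the large player has at most two identities per unit of power.
  \item The total registration fee needed to hold him to his proportional payoff
        is $\Theta(1/n^2)$ of the prize, with constants depending on $\alpha$
        (Theorem~\ref{thm:fee}).
\end{itemize}
The lower bounds do not cover systems with a second scarce resource, such as
stake, reputation, or an auxiliary hash puzzle. Nor do they concern Bitcoin's
puzzle, where solutions are plentiful and near-solutions certify work.

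\subsection{Related work}

The model and the Matthew effect are due to \citet{zz}, and $\varphi_n$ is the
many-player limit of the winning probability in their race. They study that one
rule. \citet{cpr} and \citet{ls} characterize proportional rewards by symmetry and
immunity to splitting and merging, taking the players' powers as the input of the
rule. \citet{cpr} observe that these powers can be estimated from many partial
solutions. We determine how close to proportional one can get when there are none.
\citet{kwon} show that equalizing the players' powers, a stronger goal, calls for
a cost on multiple identities. \citet{ps} prove that quantum search makes rewards
superlinear for a broad class of puzzles. They escape this with a random beacon,
which our protocol also uses. \citet{dt} argue that secure and efficient
useful-work mining needs proofs of attempted work, and \citet{ofelimos} combine
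useful search with hashing. Our results quantify the loss when attempts cannot be
proved.

Attacks with many identities go back at least to \citet{douceur}. Dividing a
search space among workers is folklore, and auditing them with planted solutions
is due to \citet{gm}. Our lower bound allows both techniques. \citet{fkr} study
the time lost by uncoordinated searchers, and \citet{appt} study the cost of
search when some reports are false. Both measure the effort of searching, whereas
we ask who is paid. \citet{cwyz} show that regular Sybil-proof query mechanisms on
a chain reward only the first answer, because its holder can forge the later ones.
That idea is the closest to our lower bound. Here the forger must also imitate
workers before he knows any solution, within a budget of tests, and under adaptive
audit. \citet{zl} use a submission fee to stop free identities from profiting from
noisy scores. We know of no earlier result on the best winning probabilities that
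arbitrary protocols can enforce in a search contest.

\section{Preliminaries}\label{sec:prelim}

We add identities to the computation contest of \citet{zz}.
\begin{itemize}
  \item The set $S$ of \emph{solutions} is a uniformly random $n$-subset of a set
        $V$ of $N$ \emph{candidates}. A \emph{test} of $v$ answers ``yes'' if
        $v\in S$ and ``no'' otherwise, and produces nothing else.
  \item Time runs in rounds. Each of $M$ \emph{small players}, together called
        the \emph{crowd}, can make one test per round. One \emph{large player},
        who may be a pool, can make $A$ tests per round.
  \item Before the contest, each small player registers one identity and the
        large player registers $K$. The $L=K+M$ identities receive the names
        $1,\dots,L$ in uniformly random order.
\end{itemize}

\paragraph{Protocols}
A \emph{protocol} consists of a program for a trusted referee and a program for
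the small players. Both may be randomized and computationally unbounded, and may
depend on $N,n,M,A,K$. A player's program also knows his name, and the referee may
know $S$. In each round the identities and the referee exchange finitely many
private messages, and then the tests are made. The referee must almost surely stop
and name one identity, whose owner wins a prize of $1$. Splitting the prize is
equivalent in expectation to a lottery, so this loses no generality.

Messages are unrestricted. In addition, a player who has tested a solution can
\emph{report} it under any of his identities, and a report is recognized as
genuine. Requiring the test first only says that verification is not a source of
free tests. Our two upper bounds use reports and no other knowledge of $S$.

The small players follow their program, and the large player may use any strategy.
Let $W_K$ be the infimum over protocols of the supremum over his strategies of his
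winning probability, when he has $K$ identities. Define $\Wfree$ in the same way,
with $K$ part of his strategy. Thus $\Wfree\ge W_K$ for every $K$. If he takes
$K=A$ and runs $A$ honest copies of the program, then by symmetry he wins with
probability exactly $A/(A+M)$ under every protocol.

\paragraph{Large contests}
By \emph{large contests} we mean any sequence of parameters in which $n$ is fixed
and
\[
  M\to\infty,\qquad \frac{A}{A+M}\to\alpha\in(0,1),\qquad \frac NM\to\infty .
\]
Limits and $o(1)$ terms refer to this sequence. The lower bounds never use the
last condition. The contests have \emph{backing} $c\in(0,1]$ if $K\ge A$ and
$(A+M)/L\to c$. In that case we write
\[
  \eps=\lim\frac ML=(1-\alpha)c,\qquad \beta=\lim\frac KL=1-\eps,\qquad
  \theta^*=\lim\frac AK=\frac{\alpha c}{\beta}.
\]
Since $\alpha\le\beta\le1$, we have $\alpha c\le\theta^*\le c$. Throughout,
$R=(1-\alpha)/\alpha$ and $x_+=\max\{x,0\}$.

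\medskip
We address two questions in this model:
\begin{itemize}
  \item How close to $\alpha$ can a protocol hold the large player, with free
        identities and with a given backing?
  \item How much must an identity cost for his advantage to disappear?
\end{itemize}

\section{The Free-Identity Case}\label{sec:free}

We first compute what the race achieves, and then show that no protocol improves
on it.

\subsection{Warmup: the race}

In the race, each small player tests the candidates in an independent random order
and reports any solution at once. The referee stays silent until the first report,
which wins. Ties are broken at random.

\begin{lemma}\label{lem:race}
In large contests, the large player wins the race with probability at most
$\varphi_n(\alpha)+o(1)$, whatever his strategy and number of identities.
\end{lemma}
\begin{proof}
Let $\tau$ and $\tau'$ be the times at which the large player and the crowd, each
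searching alone, first test a solution. Measure time in units of $N/A$ rounds, and
let $r=\lfloor zN/A\rfloor$ for $z\in(0,1)$. The large player sees only negative
answers before $\tau$, so
\[
  \Pr[\tau>z]\ge\binom{N-Ar}{n}\Big/\binom Nn\longrightarrow(1-z)^n,
\]
with equality if he tests at full speed without repetition. For each fixed $S$,
\[
  \Pr[\tau'>z\mid S]=\left(\binom{N-r}{n}\Big/\binom Nn\right)^{M}
  \longrightarrow e^{-nRz}.
\]
The law of $\tau'$ does not depend on $S$, so $\tau'$ is independent of $\tau$.
The large player wins only if $\tau\le\tau'$, which has probability at most
$\int_0^1 n(1-z)^{n-1}e^{-nRz}\ud z+o(1)$.
\end{proof}

\subsection{Arbitrary protocols}

\begin{theorem}[Optimality of the race]\label{thm:free}
For every $n\ge1$ and $\alpha\in(0,1)$, in large contests,
$\Wfree\to\varphi_n(\alpha)$.
\end{theorem}

The lower bound comes from one family of strategies, which use the protocol as a
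black box. For a parameter $\theta\in(0,1]$, put
\[
  w_k=\max\{1-k\theta,\theta\},\qquad \eta_k=\theta/w_k,\qquad
  J=\lceil1/\theta\rceil-1 .
\]
The sequence $\eta_k$ is nondecreasing, $\eta_k<1$ exactly when $k<J$, and by
telescoping
\begin{equation}\label{eq:tele}
  \prod_{j=0}^{k-1}(1-\eta_j)=(1-k\theta)_+ .
\end{equation}

\begin{definition}[Bluffing strategy]
The large player runs a copy of the small players' program under each of his $K$
identities. In each round he answers their test requests himself, in order of
name. Each copy is initially \emph{ordinary} and may later be \emph{promoted}.
Each candidate has a \emph{level}, initially $0$.
\begin{itemize}
  \item A request from a promoted copy is answered truthfully.
  \item When an ordinary copy asks about a candidate of level $k$, he tosses a
        fresh coin that shows heads with probability $\eta_k$. On tails he
        answers ``no'' and raises the level by one. On heads he answers
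        truthfully, and he promotes the copy if the answer is ``yes'' and $k<J$.
\end{itemize}
He tests a candidate the first time that a truthful answer about it is needed, and
stores the result. If the $A$ tests of that round are already spent, he stores
``no'' instead.
\end{definition}

Note that tails produce ``no'' even on a solution that he already knows. A copy
hears ``yes'' only about a tested solution, so all its reports are legal.

\paragraph{Proof idea}
A candidate that has just reached level $k$ has seen no heads with probability
$1-k\theta$. Being truthful with probability $\eta_k$ therefore costs at most
$\theta$ tests per request, although $\eta_k$ grows. A bluff on a non-solution is
correct and cannot be noticed. The fresh coins keep later answers from betraying
an earlier one, and promotion lets a successful copy pass any re-examination. The
only evidence in favor of an identity is then an early ``yes'', and the referee
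can do no better than pick the earliest.

To state this precisely, call the run in which the limit of $A$ tests per round is
ignored the \emph{ideal run}. For backing $c$, define
\begin{equation}\label{eq:ell}
  \pi_k=\frac{\beta\eta_k}{\beta\eta_k+\eps},\qquad
  g_k=\beta^k(1-k\theta)_+,\qquad
  \ell(\theta)=\pi_0+\sum_{k\ge1}(\pi_k-\pi_{k-1})\,g_k^{\,n}.
\end{equation}
In the next two lemmas the contests are large with backing $c$, and
$\theta<\theta^*$ is fixed. The $o(1)$ terms are uniform in the protocol, in $N$,
and in $S$.

\begin{lemma}\label{lem:budget}
With probability $1-o(1)$, the bluffing strategy gives the same answers as in the
ideal run.
\end{lemma}

\begin{lemma}\label{lem:post}
In the ideal run, the referee names a small player with probability at most
$1-\ell(\theta)+o(1)$.
\end{lemma}

Both proofs are in Section~\ref{sec:proof}. Since $\ell$ is continuous, letting
$\theta\uparrow\theta^*$ gives
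\begin{equation}\label{eq:lower}
  \liminf W_K\ge\ell(\theta^*).
\end{equation}
At $\theta=\theta^*$ we have $\beta\theta=\alpha c$, and therefore
\begin{equation}\label{eq:pi}
  \pi_k=\frac{\alpha}{\alpha+(1-\alpha)w_k}=\frac1{1+Rw_k},\qquad \pi_0=\alpha .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
The upper bound is Lemma~\ref{lem:race}. The large player can produce any backing
$c$ by taking $K=\lceil(A+M)/c\rceil-M$. By \eqref{eq:lower}, it suffices to show
that $\ell(\theta^*)\to\varphi_n(\alpha)$ as $c\to0$.

Let $\theta=\theta^*$, and let $Y$ be an integer random variable with
$\Pr[Y\ge k]=g_k^n$ for $k\ge0$. Then $\ell(\theta)=\E\,\pi_Y$ and
$0\le\theta Y\le1$. As $c\to0$ we have $\theta\to0$ and
$\eps/\theta=\beta R\to R$. Hence $\Pr[\theta Y\ge z]\to(1-z)^ne^{-nRz}$ for
$z\in(0,1)$. The limit law has density
\begin{equation}\label{eq:dens}
  f(z)=n(1-z)^{n-1}e^{-nRz}\bigl(1+R(1-z)\bigr).
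\end{equation}
By \eqref{eq:pi}, $\pi_Y$ is within $R\theta$ of $1/(1+R(1-\theta Y))$. Thus
\[
  \ell(\theta^*)\longrightarrow\int_0^1\frac{f(z)}{1+R(1-z)}\ud z
  =\varphi_n(\alpha).\qedhere
\]
\end{proof}

For any fixed accuracy, the attack needs only $O(M)$ identities. Its ideal run
contains at most $nJ$ wrong answers, however large $M$ is. So a penalty of $o(1)$
per wrong answer would not change the lower bound.

\subsubsection{The Matthew Effect}

Since \eqref{eq:dens} is a density and $\alpha(1+R(1-z))=1-(1-\alpha)z$,
\[
  \varphi_n(\alpha)-\alpha=(1-\alpha)\int_0^1 nz(1-z)^{n-1}e^{-nRz}\ud z>0 .
\]
The substitution $y=nz$ and dominated convergence show that $n$ times this excess
tends to $(1-\alpha)/(1+R)^2=\alpha^2(1-\alpha)$. For one solution,
$\varphi_1(\alpha)=(1-e^{-R})/R$, and $\varphi_1(0.4)>0.517$.

Now repeat the contest in epochs $t=0,1,\dots$, with powers $A_t$ and $M_t$. Each
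epoch has a new problem with $n$ solutions and new identities, which are free and
cannot be linked to old ones. Its protocol may depend on the history. The prize
buys one unit of power: if the large player wins then $A_t$ grows by one, and
otherwise the crowd gains one small player. Let $\alpha_t=A_t/(A_t+M_t)$.

\begin{theorem}[Dominance]\label{thm:dom}
In this process, for all $A_0,M_0\ge1$ and every choice of protocols, the large
player has a strategy under which $\alpha_t\to1$ almost surely.
\end{theorem}
\begin{proof}
Honest play wins with probability $\alpha_t$. In each epoch let him choose a
strategy whose winning probability $p_t$ exceeds $\alpha_t$ by at least half of
the supremum of the possible excesses. Fix $\delta>0$. By the lower bound of
Theorem~\ref{thm:free} and compactness, there is $\gamma>0$ such that
$p_t\ge\alpha_t+\gamma$ whenever $t$ is large and $\alpha_t\in[\delta,1-\delta]$.
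Moreover,
\[
  \E[\alpha_{t+1}-\alpha_t\mid\text{past}]
  =\frac{p_t-\alpha_t}{A_0+M_0+t+1}\ge0 .
\]
So $\alpha_t$ is a bounded submartingale. Almost surely it converges and these
drifts have a finite sum, which rules out a limit in $(0,1)$.

Compare with P\'olya's urn, the same process with $p_t=\alpha_t$. If both are
driven by the same uniform random variables, then by induction our $A_t$ is never
the smaller. The share in P\'olya's urn converges almost surely to a
$\mathrm{Beta}(A_0,M_0)$ variable \citep{pemantle}, which is positive. Hence our
limit is $1$.
\end{proof}

\section{The Limited-Identity Case}\label{sec:limited}

The race gives the large player $\varphi_n(\alpha)$ even if he has one identity.
The following protocol makes his advantage depend on having many.

\begin{definition}[Assigned race]
Time is divided into \emph{passes} of $T=\lceil N/L\rceil$ rounds. A \emph{slot}
is a pair of a round and an identity. At the start of each pass, a fresh uniformly
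random injection from $V$ into its $LT$ slots is published. Each small player tests
the candidate in his current slot and reports it if it is a solution. A report
counts only if it comes from the identity, and in the round, of the slot holding
that candidate. The first counted report wins, with ties broken at random.
\end{definition}

This protocol needs only public randomness and a record of reports. It does not
use $n$, $A$, or $M$. Put
\[
  u_k=(1-kc)_+,\qquad \Gamma_n(c)=\sum_{k\ge1}\min\{c,u_k\}\,u_k^{\,n}.
\]
The weights $\min\{c,u_k\}=u_k-u_{k+1}$ sum to $1-c$, so
\begin{equation}\label{eq:gamma}
  \min\{c,1-c\}\,(1-c)^n\le\Gamma_n(c)\le(1-c)^{n+1}.
\end{equation}
Thus $\Gamma_n(c)$ is exponentially small in $n$ for fixed $c$. As $c\to0$ it
tends to $\int_0^1u^n\ud u=1/(n+1)$.

\begin{theorem}[Limited identities]\label{thm:limited}
In large contests with backing $c$,
\[
  \alpha^2(1-\alpha)\,\Gamma_n(c)-o(1)\;\le\;W_K-\alpha\;\le\;
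  (1-\alpha)\,\Gamma_n(c)+o(1),
\]
and the assigned race achieves the upper bound. If moreover $K\le2A$, then
\[
  W_K\longrightarrow\alpha+(1-\alpha)(1-c)^{n+1},
\]
and the assigned race attains this limit.
\end{theorem}

In particular, proportionality is attainable in the limit if and only if $c=1$.
The upper bound is the next lemma, which is proved in Section~\ref{sec:proof}.

\begin{lemma}\label{lem:assigned}
In large contests with backing $c$, the crowd wins the assigned race with
probability at least $(1-\alpha)(1-\Gamma_n(c))-o(1)$ against every strategy.
\end{lemma}

\paragraph{Proof idea of Lemma~\ref{lem:assigned}}
In the first pass the crowd repeats no test, and the large player cannot take its
candidates, so he has no advantage. He gains one only if that pass fails. At full
speed, a pass covers a fraction $c$ of the candidates and fails with probability
about $(1-c)^n$.

\begin{proof}[Proof of Theorem~\ref{thm:limited}]
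It remains to estimate \eqref{eq:lower}. Let $\theta=\theta^*$ and $k\ge1$. We
have $w_{k-1}-w_k=\min\{\theta,(1-k\theta)_+\}$, and $\alpha c\le\theta\le c$. The
quantities $\alpha+(1-\alpha)w_k$ in \eqref{eq:pi} are at most $1$, so
\[
  \pi_k-\pi_{k-1}\ge\alpha(1-\alpha)(w_{k-1}-w_k)
  \ge\alpha^2(1-\alpha)\min\{c,u_k\}.
\]
Also $\beta^k(1-k\theta)\ge(1-k\eps)-k\beta\theta=1-kc$, so $g_k\ge u_k$. Summing
in \eqref{eq:ell} gives $\ell(\theta)-\alpha\ge\alpha^2(1-\alpha)\Gamma_n(c)$.

If $K\le2A$, then $\theta\ge1/2$, so $\eta_k=1$ and $\pi_k=\beta$ for all $k\ge1$.
Since $\beta-\alpha=(1-\alpha)(1-c)$ and $g_1=\beta(1-\theta)=1-c$, we get
$\ell(\theta)=\alpha+(1-\alpha)(1-c)^{n+1}$. By \eqref{eq:gamma}, this matches
Lemma~\ref{lem:assigned}.
\end{proof}

\section{Registration Incentives}\label{sec:fee}

We now let the large player choose $K$, but charge a non-refundable fee of
$F/(A+M)$ per identity. Thus $F$ is the total paid when there is one identity per
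unit of power. The prize remains $1$. His payoff is his winning probability minus
his fees, and honest play gives him the proportional payoff $\alpha(1-F)+o(1)$.

\begin{theorem}[The fee for proportionality]\label{thm:fee}
Fix $n$, $\alpha$, and $F\ge0$, and consider large contests.
\begin{enumerate}
  \item If $\frac{1-\alpha}{n(n+1)}\le F\le1-\alpha$, then in the assigned race
        no strategy, with any $K$, has payoff above $\alpha(1-F)+o(1)$.
  \item If $F<\frac{\alpha^2(1-\alpha)}{e(n+1)^2}$, then there is $\gamma>0$ such
        that, under every protocol, some strategy has payoff at least
        $\alpha(1-F)+\gamma-o(1)$.
\end{enumerate}
\end{theorem}

For example, $F=1/(n(n+1))$ works for every $\alpha\le1/2$ at once. This fee is
smaller, by a factor of order $n$, than the advantage that it removes.

\begin{proof}
With backing $c$, the identities beyond the first $A$ cost $F(1-c)/c+o(1)$.

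For the second part, take $c=1/(n+1)$. By Theorem~\ref{thm:limited} and
\eqref{eq:gamma}, the gain over honest play is in the limit at least
\[
  \frac{1-c}{c}\left(\alpha^2(1-\alpha)c^2(1-c)^{n-1}-F\right).
\]
This is positive because $(1-c)^{n-1}\ge1/e$.

For the first part, suppose first that $K<A$. The crowd wins whenever, in the
first pass, one of its slots holds a solution and all other solutions lie in later
rounds. So the large player wins with probability at most $K/(K+M)+o(1)$. Up to
$o(1)$, he loses at least
\[
  \frac{A}{A+M}-\frac{K}{K+M}=\frac{M}{K+M}\cdot\frac{A-K}{A+M}
\]
and saves $F(A-K)/(A+M)$. Since $F\le1-\alpha\le M/(K+M)+o(1)$, his gain is at
most $o(1)$.

Now suppose that $K\ge A$. A profitable strategy spends at most $1$ on extra
identities, so $(A+M)/L$ stays away from $0$. We may therefore pass to a
subsequence with some backing $c$. If $c=1$, then $\Gamma_n(c)=0$ and we are done.
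Otherwise put $q=1-c$. By Lemma~\ref{lem:assigned}, it is enough to show that
\[
  \frac{c\,\Gamma_n(c)}{q}\le\frac1{n(n+1)} .
\]
By \eqref{eq:gamma} the left side is at most $cq^n$, which is at most $1/4$ for
$n=1$ and $4/27$ for $n=2$. For $n\ge3$, put $m=(n-1)/2\ge1$. From $u_k\le q^k$ and
the inequality of arithmetic and geometric means,
\[
  \Gamma_n(c)\le\frac{cq^n}{1-q^n}=\frac{q^n}{1+q+\dots+q^{n-1}}
  \le\frac{q^{m+1}}{n}.
\]
Finally, $cq^m\le\frac1{m+1}(1+\frac1m)^{-m}\le\frac1{2(m+1)}=\frac1{n+1}$.
\end{proof}

\section{Missing Proofs}\label{sec:proof}

The first two proofs use the constant $C=n\sum_{k<J}1/(1-\eta_k)$, which depends
only on $n$ and $\theta$.

\begin{proof}[Proof of Lemma~\ref{lem:budget}]
Work in the ideal run, and let $Q$ be the number of copies ever promoted. Each
promotion uses a coin tossed on a solution at some level $k<J$. Such a toss raises
the level with probability $1-\eta_k$. Hence $\E Q\le C$.

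Drive the coins of each candidate by its own independent sequence of uniform
variables. Let $\mathcal F$ consist of $S$, the names, the random tapes of all
programs, and the sequences of the $n$ solutions. A request about a non-solution is
answered ``no'' however its coin falls. So $\mathcal F$ determines all requests,
answers, and promotions. It also determines the rounds in which the large player
tests a solution, of which there are at most $n$. The coins of the non-solutions
are independent of $\mathcal F$.

Condition on $\mathcal F$ and fix one of these rounds. It needs at most $n+Q+X$
tests, where $X$ counts the non-solutions whose first heads occurs in this round.
By \eqref{eq:tele}, the first heads of a candidate occurs at its $(k+1)$-th toss
with probability $(1-k\theta)_+\eta_k\le\theta$. The round has at most $K$ tosses,
and $\mathcal F$ fixes their candidates and indices. So $X$ is a sum of independent
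indicators, one per candidate, with mean and variance at most $\theta K$.

Let $\Delta=A-\theta K$, so that $\Delta/K\to\theta^*-\theta>0$. By the
inequalities of Chebyshev and Markov, the probability that one of these rounds
needs more than $A$ tests is at most
\[
  n\cdot\frac{4K}{\Delta^2}+\frac{C}{\Delta/2-n}=o(1).
\]
Outside this event, the real run agrees with the ideal run by induction on the
requests. Indeed, it skips only tests of non-solutions, and for these the stored
``no'' is correct.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:post}]
In this proof write $\eps=M/L$ and $\beta=K/L$. This changes $\ell(\theta)$ by
$o(1)$. Fix $S$ and the random tapes of all programs. The remaining randomness lies
in the owners of the identities and in the coins. Order the requests of all $L$
programs by round and then by name, and call the sequence of requests and answers
the \emph{transcript}. The transcript so far determines the next request and every
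decision of the referee. It also determines the level of each solution, which is
the number of times that it has been answered ``no''.

Call a request \emph{critical} if it concerns a solution of level below $J$, and
its identity has not yet had a critical request answered ``yes''. A copy is
promoted exactly when one of its critical requests is answered ``yes''. Therefore:
\begin{itemize}
  \item a request that is not critical is answered correctly, whoever owns the
        identity;
  \item a critical request at level $k$ is answered ``yes'' with probability $1$
        if the owner is small, and with probability $\eta_k$ otherwise.
\end{itemize}
The first critical request of an identity is its \emph{debut}.

\emph{Independent owners.} Suppose first that each identity is small independently
with probability $\eps$, with all programs unchanged. Given the owners, the
probability of a finite transcript is a product over its critical requests, and
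each factor depends on the owner of one identity. So the owners remain independent
given the transcript. By Bayes' rule, an identity belongs to the large player with
conditional probability
\[
  \begin{cases}
    \pi_k & \text{if its debut was at level $k$ and was answered ``yes'',}\\
    1 & \text{if its debut was answered ``no'',}\\
    \beta=\pi_J & \text{if it has had no debut.}
  \end{cases}
\]
The first case uses the fact that such an identity makes no further critical
request. Let $Z$ be the lowest level of a debut answered ``yes'' during the run,
with $Z=J$ if there is none. Since $\pi_k$ is nondecreasing, the referee names a
small player with probability at most $1-\E\,\pi_Z$.

Fix $k\le J$. For a solution $s$ and a level $j<k$, consider the first critical
request about $s$ at level $j$, if there is one. Given the transcript so far, it is
answered ``no'' with probability $\beta(1-\eta_j)$ if it is a debut, and $1-\eta_j$
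otherwise. We can therefore generate the transcript step by step, using
independent uniform variables $\xi_{s,j}$ for these answers, so that the answer is
``no'' whenever $\xi_{s,j}\le\beta(1-\eta_j)$. Suppose that this inequality holds
for all $nk$ pairs $(s,j)$. Then each of these requests raises the level, so there
is no other critical request below level $k$, and $Z\ge k$. By \eqref{eq:tele},
\[
  \Pr[Z\ge k]\ge\prod_{j<k}\bigl(\beta(1-\eta_j)\bigr)^n=g_k^{\,n}.
\]
Since $\pi_k$ is constant for $k\ge J$, it follows that
\[
  \E\,\pi_Z=\pi_0+\sum_{k=1}^J(\pi_k-\pi_{k-1})\Pr[Z\ge k]\ge\ell(\theta).
\]

\emph{Exactly $M$ small owners.} In both models, reveal the owner of an identity
only at its debut or when it is named the winner. Nothing else depends on the
owners. In the true model, after $j$ owners have been revealed and $i$ of them are
small, the next is small with probability $(M-i)/(L-j)$. This is within $j/(L-j)$
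of $\eps$.

In the independent model, each critical request at level $k$ raises the level with
conditional probability at least $\beta(1-\eta_k)$. So the expected number of
revealed owners is at most $C/\beta+1$. Couple the first
$D=\lfloor L^{1/3}\rfloor$ revelations and use the same coins in both models. The
outcomes then differ with probability at most
\[
  \frac{D^2}{L-D}+\frac{C/\beta+1}{D}=o(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:assigned}]
We may fix the names and assume that the large player is deterministic. Note that
$T\to\infty$, $AT/N\to\alpha c$, and $MT/N\to\eps$. Number the passes from $0$, and
let $P$ be the least $k\ge1$ with $u_k\le c$. Then $u_k\ge c$ and $u_{k+1}=u_k-c$
for $k<P$.

Call pass $k$ \emph{clean} if nobody has tested a solution before it starts.
Condition on the assignments of the earlier passes. Let $U$ be the set of
candidates that would still be untested after them if every answer were ``no''.
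This set does not depend on $S$, and $u=|U|/N\ge u_k-o(1)$. Pass $k$ is clean
exactly when $S\subseteq U$. This has probability $u^n+o(1)$, and given this event
$S$ is a uniform $n$-subset of $U$.

Suppose that $k<P$ and that pass $k$ is clean. Let $B\subseteq U$ consist of the
members of $U$ that this pass assigns to the large player. The size of $B$ is
hypergeometric, so $|B|=(\beta u+o(1))N$ with probability $1-o(1)$. Condition
further on the assignment and on $S\setminus B$. Suppose that $j=|S\cap B|<n$, and
that the crowd's earliest solution lies in round $tT$ of the pass.

The set $S\cap B$ is a uniform $j$-subset of $B$. Until the large player tests one
of its members, his tests are determined by the conditioning, and he makes at most
$AtT$ of them by round $tT$. So he misses $S\cap B$ through that round with
probability at least
\[
  \Bigl(1-\frac{t\alpha c}{\beta u}\Bigr)_+^{\,j}-o(1),
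\]
where $0^0=1$. In that event he has no report that counts, and the crowd wins.

The slots of the $n$ solutions are asymptotically independent and uniform. So the
pair $(j,t)$, for $0\le j<n$ and $t\in[0,1]$, has limiting density
$n\eps\binom{n-1}{j}\beta^j(\eps(1-t))^{n-1-j}$. Sum over $j$ by the binomial
theorem and multiply by $u^n$. Up to $o(1)$, the probability that pass $k$ is clean
and that the crowd wins in it is at least
\[
  n\eps u\int_0^1\bigl(\eps u(1-t)+(\beta u-t\alpha c)_+\bigr)^{n-1}\ud t .
\]
The expression in parentheses is at least $u-t(\eps u+\alpha c)\ge u-tc$. Since
$u\ge u_k-o(1)$ and $u_k\ge c$, this probability is, up to $o(1)$, at least
\[
  n\eps u_k\int_0^1(u_k-tc)^{n-1}\ud t
  =(1-\alpha)\,u_k\bigl(u_k^n-u_{k+1}^n\bigr).
\]

Pass $P$ is clean with probability at least $u_P^n-o(1)$. The crowd then wins in it
if one of its slots holds a solution and all other solutions lie in later rounds.
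This has conditional probability $\eps-o(1)=(1-\alpha)c-o(1)$.

The events counted for different passes are disjoint. Their total probability,
divided by $1-\alpha$, is up to $o(1)$ at least
\[
  \sum_{k=0}^{P-1}u_k\bigl(u_k^n-u_{k+1}^n\bigr)+c\,u_P^n
  =1-\sum_{k=1}^{P-1}c\,u_k^n-u_P^{n+1}=1-\Gamma_n(c).\qedhere
\]
\end{proof}

\end{document}
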